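# Near-Minimax Real-Time Forecasting with Matrix-Variate Diffusion Index Models under Breaks and Arbitrary Nuisance Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study real-time forecasting of a bounded target from $T$ matrices of size $p\times q$, without stationarity. A factor model holds only on an unknown set of rows and columns. All other series are arbitrary and may form a majority. The informative set, the loadings and the forecasting equation may change across $K$ unknown regimes. Suppose the errors are jointly sub-Gaussian, the factor strength is at least $\lambda$, and the loadings have bounded coherence, so that a fixed fraction of the series is informative. We show that the minimax excess mean squared forecast error is
$$\min\Big\{1,\ \frac KT+\frac1\lambda+\frac{K(p+q)}{T\lambda}\Big\}$$
up to logarithmic factors. The upper bound also covers panels in which every row and column has its own break dates. The forecast attaining it is not computationally efficient. Up to logarithmic factors, a polynomial-time version attains the same rate for strong factors and for vector panels, and attains the square root of this rate or better in general.

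## 1 Introduction

Diffusion index forecasts summarize many predictors by a few estimated factors (Stock and Watson, 2002; Bai and Ng, 2006). When the predictors form a matrix, such as countries by indicators, matrix factor models exploit that layout (Wang, Liu and Chen, 2019; Chen and Fan, 2023). Adding unsuitable series can make forecasts worse, so predictors are often screened first (Boivin and Ng, 2006; Bai and Ng, 2008).

Ma, Zhao, Zhang and Gao (2025) combine these ideas. They discard rows and columns that correlate weakly with the target, extract matrix factors, and fit a bilinear regression. They give no theory for the screening step and ask how the retained matrix should be chosen. Hou, Gao and Tsay (2026) prove exact support recovery and limit distributions for a sequential screening rule. Their data are stationary and mixing, and their discarded series are idiosyncratic noise.

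In practice, a series is often discarded because it cannot be trusted to follow the model. It may trend, load on many other factors, or break, and the problem may surface only at the forecast date. Principal components tolerate loading instability when it is small or confined to few series (Bates, Plagborg-Møller, Stock and Watson, 2013). We ask how well one can forecast when nothing is assumed about the uninformative series and every informative series may suffer large breaks.

Rerunning a robust estimator at each date does not answer this question. Its guarantee controls the total error over the sample, and all of that error could sit on the latest date every time. This argument loses a factor of $T$. We show that the real cost is polylogarithmic.

Our results hold up to powers of $\mu\log N$, where $\mu$ is the coherence of the loadings and $N$ bounds the size of the problem.

1. We construct a causal filter, close to the identity, that removes the factors of every informative block down to the noise level (Theorem 1). This result is deterministic.
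2. For every process with a bounded target, one forecast satisfies an oracle inequality on all time windows and blocks at once (Theorem 2).
3. With sub-Gaussian errors, this forecast attains the rate in the abstract. A matching lower bound holds even for forecasters who see all future predictors (Theorem 3).
4. A supervised polynomial-time version attains the square root of that rate or better (Theorem 4).

The closest earlier result is the online robust mean estimator of Kane, Diakonikolas, Xiao and Liu (2024), which loses a factor $\log T$ through a dyadic argument. In our terms, their setting has one factor, known equal loadings, and a small fraction of bad series in a vector panel. Offline estimation with a majority of outliers is studied by Charikar, Steinhardt and Valiant (2017) and Raghavendra and Yau (2020). From that literature we take the idea of spreading weights over all plausible inliers.

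Other ingredients also have precedents. Reweighting followed by repeated halving appears in Kelner et al. (2023). Adding directions on demand is used in online PCA (Boutsidis et al., 2015), and our determinant count follows DeVore, Petrova and Wojtaszczyk (2013). The whitening step is online ridge regression (Vovk, 2001).

The step we believe to be new is to apply the screening weights twice. This turns stability of the weights into stability of the weighted data, even on series about which nothing is known.

Section 2 describes the model and the procedure, and Section 3 states the main results. Section 4 gives the supervised refinement, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm. The Frobenius, nuclear and Schatten-$\varrho$ norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\varrho$. The entrywise product is $\circ$, and $P^{\circ2}=P\circ P$. For a $p\times q$ matrix, put $|A|=\|A\|_*/\sqrt{pq}$.

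The max-norm $\gamma_2(A)$ is the least value of $\max_i\|a_i\|\max_j\|b_j\|$ over factorizations $A_{ij}=a_i'b_j$. Its unit ball is semidefinite representable, and
$$\|A\circ W\|_*\le\gamma_2(A)\|W\|_*,\qquad |A|\le\gamma_2(A),\qquad \max_{ij}|A_{ij}|\le\gamma_2(A).\tag{1}$$

An array $Z=(Z_1,\dots,Z_n)$ of $p\times q$ matrices is identified with the $n\times pq$ matrix with rows $\mathrm{vec}(Z_t)'$. Thus $QZ$ filters $Z$ in time. We set $Z[W]=(\langle W,Z_t\rangle)_t$ and $P\circ Z=(P\circ Z_t)_t$.

Throughout, $T\ge2$, $N\ge\max(pqT,8)$ is a known number, and $\ell=\log N$. The letter $c$ denotes a positive absolute constant. The letter $\Lambda$ denotes a quantity bounded by $(\mu\ell)^c$. Both may change from line to line.

## 2 Model and Methodology

Let $B$ be the indicator matrix of a block $\mathcal I\times\mathcal J$ of rows and columns. On a window of consecutive dates, consider
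$$B\circ X_t=RF_tC'+B\circ E_t,\qquad y_{t+1}=\alpha'F_t\beta+e_{t+1}.\tag{2}$$
The loadings $R\in\mathbb R^{p\times k}$ and $C\in\mathbb R^{q\times r}$ have full column rank, and their rows vanish outside $\mathcal I$ and $\mathcal J$. Equation (2) says nothing about the entries outside the block. Write $S_t=RF_tC'$.

The *strength* and the *coherence* are, respectively,
$$\lambda=\big\{\alpha'(R'R)^{-1}\alpha\cdot\beta'(C'C)^{-1}\beta\big\}^{-1},\qquad pq\,\max_i\,[R(R'R)^{-1}R']_{ii}\,\max_j\,[C(C'C)^{-1}C']_{jj}.$$
Strong factors have $\lambda\asymp pq$. The coherence lies between $kr\,pq/(|\mathcal I||\mathcal J|)$ and $pq$. It is of the former order when leverage is evenly spread over the block.

We measure noise by a norm $\|\cdot\|_\diamond$, which is either of
$$\|Z\|_\vee=\max_{\|W\|_*\le1}\|Z[W]\|,\qquad \|Z\|_\Gamma^2=\max\{\mathrm{tr}(Z\Sigma Z'):\Sigma\succeq0,\ \|\Sigma^\Gamma\|_*\le1\}.$$
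Here $\Sigma^\Gamma_{ij,i'j'}=\Sigma_{ij',i'j}$ is the partial transpose. The first is the injective tensor norm. The second is a relaxation in the spirit of Hopkins, Shi and Steurer (2015).

From the definitions, $\|Z\|_\vee\le\|Z\|_\Gamma\le\|Z\|_F$. Neither norm increases under $Z\mapsto B\circ Z$, or under $Z\mapsto QZ$ with $\|Q\|\le1$.

**Definition 1.** A representation of the predictors as in (2) is of *type* $(\mu,\tau)$, where $\tau\ge1$, if on its window the coherence is at most $\mu$, $\|B\circ E\|_\diamond\le\tau$, and $\|S\|_F\le N$.

**Definition 2.** A *causal filter* is a lower triangular matrix $Q$ with $\|Q\|\le1$ and nonnegative diagonal, whose row $t$ depends only on the predictors up to date $t$.

The quantity $\mathrm{tr}(I-Q)$ plays the role of the number of fitted parameters.

### 2.1 Screening Weights

Put $\kappa=1/(6\mu)$ and $\varrho=1+1/\ell$. Let $\mathcal P=\{P:P_{ij}\ge0,\ \gamma_2(P)\le1\}$, a convex set containing every block indicator. Define
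$$\phi(P)=\frac{\|P\|_\varrho^2}{pq}+\frac1{pq}\sum_{i,j}\log\frac{1+\kappa}{P_{ij}+\kappa}.$$
Given finite convex penalties $0\le\psi_1\le\psi_2\le\cdots$, set
$$P_t=\arg\min_{P\in\mathcal P}\{\phi(P)+\psi_t(P)\},\qquad \omega_t=\phi(P_t)+\psi_t(P_t).\tag{3}$$
The first term of $\phi$ makes the weights move slowly. The second prevents any large plausible block from being ignored.

### 2.2 Construction of the Filter

Let $m=\lceil c_0(\mu^{16}+\ell^3)\rceil$ for a large absolute constant $c_0$, and let $\mathcal W=\{W:\gamma_2(W)\le(pq)^{-1/2}\}$.

**Algorithm 1 (one stage).** The inputs are an array $X$ and numbers $\mu,\tau,\sigma$. Put $\bar\sigma=\sigma m^{-2}$ and $\theta=\bar\sigma m^{-3/2}$. At each date $t$, proceed as follows.

*Step 1 (screen).* Solve (3) with
$$\psi_t(P)=\sigma^{-2}\min\{\|L\|_*^2:\ \|(P\circ X)_{1:t}-L\|_\diamond\le\tau\}.$$
Let $L^{(t)}$ attain this minimum at $P_t$. Record $Y_t=P_t^{\circ2}\circ X_t$, which is never revised.

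*Step 2 (open an epoch).* If $t$ is the first date, or if $\omega_t>\omega_{t_0}+m^{-4}$, set $t_0=t$, empty the list of Step 3, and go to the next date. Otherwise, restrict all arrays below to the dates $(t_0,t]$ and put $\bar L=P_t\circ L^{(t)}$.

*Step 3 (add indices).* Let $W_1,\dots,W_M$ be the current list, and put $\Phi=(Y[W_1],\dots,Y[W_M])$. Let $\Pi$ be the projection onto the columns of $\Phi$. Take the $m$ leading left singular vectors $\xi_j$ of $(I-\Pi)\bar L$, omitting those with singular value zero. If
$$\max_j\max_{W\in\mathcal W}\xi_j'Y[W]>\theta,$$
append a maximizing $W$ to the list and repeat this step.

*Step 4 (whiten).* A *segment* $\mathcal S$ is a maximal run of non-opening dates with the same list after Step 3. Let $\Phi_0$ be the matrix $\Phi$ at its first date. Let $\Phi_{\mathcal S}$ contain the rows of $\Phi$ dated in $\mathcal S$. Define $Q_{\mathcal S}$ as the inverse of the lower Cholesky factor of
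$$V=I+m^2\Phi_{\mathcal S}(\Phi_0'\Phi_0)^{-1}\Phi_{\mathcal S}',$$
with $V=I$ for an empty list. The output $Q$ is block diagonal, with $Q_{\mathcal S}$ on each segment and $0$ at each opening date.

Each appended column lies at distance more than $\theta$ from the span of its predecessors, and adding dates cannot reduce that distance. Hence Step 3 terminates, and
$$\det(\Phi'\Phi)\ge\theta^{2M}\tag{4}$$
at all times. The output is a causal filter, because $Q_{\mathcal S}'Q_{\mathcal S}=V^{-1}\preceq I$ and Cholesky factors are computed row by row.

The full filter runs stages $j=0,1,\dots$ with $\sigma_j=2^{-j}N^2$, for as long as $\sigma_j\ge m^4\tau$. Stage $j$ receives $Q_{j-1}\cdots Q_0X$ and returns $Q_j$. We call the product of all stages $Q(\mu,\tau)$. It equals $I$ when $\tau\ge N^2$.

### 2.3 The Forecast

A filter $Q$ gives the forecast
$$\tilde y_{t+1}=-\sum_{s<t}Q_{ts}\,y_{s+1}.\tag{5}$$

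An *expert* consists of a start date and powers of two $\mu,\tau\in[1,2N^2]$. It predicts $0$ before its start date. From then on it runs $Q(\mu,\tau)$ and predicts (5), clipped to $[-1,1]$.

Our forecast $\hat y_{t+1}$ is the fixed-share average of the experts (Herbster and Warmuth, 1998). The weights start uniform. After each date they are multiplied by $\exp(-\text{squared error}/8)$, normalized, and mixed with the uniform distribution in proportion $1/T$. The only inputs besides the data are $T$ and $N$.

By duality, $\|Z\|_\Gamma\le\tau$ if and only if some $H\succeq Z'Z$ has $\|H^\Gamma\|\le\tau^2$. With $\diamond=\Gamma$, the procedure therefore uses only linear algebra and polynomially many explicit convex programs with semidefinite constraints of polynomial size. This is what we mean by *polynomial time*, and we treat these programs as solved exactly.

## 3 Theoretical Properties

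The first two results hold for either choice of $\diamond$.

**Theorem 1.** Let $X$ be any array, and start $Q=Q(\mu,\tau)$ at the first date of a window. For every representation of type $(\mu,\tau)$ on that window,
$$\|QS\|_F\le m^4\tau,\qquad \mathrm{tr}(I-Q)\le4\ell m^8.$$

**Assumption 1.** The variables $X_t$ and $y_t$ are adapted to a filtration $(\mathcal F_t)$, and $|y_t|\le1$.

Write $\bar y_{t+1}=\mathbb E(y_{t+1}\mid\mathcal F_t)$.

**Theorem 2.** Let Assumption 1 hold. The following bounds hold simultaneously for every window, every $(\mu,\tau)$, every representation of that type, and every $\alpha,\beta$. Sums run over the window.

(a) On every sample path,
$$\Big\{\sum(y_{t+1}-\hat y_{t+1})^2\Big\}^{1/2}\le\Big\{\sum(y_{t+1}-\alpha'F_t\beta)^2\Big\}^{1/2}+\Lambda\Big(1+\frac{\tau}{\sqrt\lambda}\Big).$$

(b) With probability at least $1-\delta$,
$$\sum(\hat y_{t+1}-\bar y_{t+1})^2\le c\sum(\bar y_{t+1}-\alpha'F_t\beta)^2+\Lambda\Big(1+\frac{\tau^2}{\lambda}\Big)+c\log\frac1\delta.$$

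To discuss optimality, we add a stochastic model.

**Assumption 2 (regimes).** The dates $1,\dots,T$ split into at most $K\le T$ windows. On each window, (2) holds with $\bar y_{t+1}=\alpha'F_t\beta$, coherence at most $\mu$, and strength at least $\lambda$, where $0<\lambda\le pq$. Each window has its own $(B,k,r,R,C,\alpha,\beta)$. These parameters and the windows are $\mathcal F_0$-measurable, for example nonrandom. Finally, $\sum_t\|S_t\|_F^2\le N^2$ with probability at least $1-1/T$.

**Assumption 3 (errors).** For every fixed array $A$, $\mathbb E\exp\langle A,E\rangle\le\exp(\|A\|_F^2/2)$.

Assumption 3 allows dependence across rows, columns and dates. For example, it holds for every centered Gaussian array whose covariance has norm at most one. The factor paths are restricted only in size. The series outside the block may depend on the factors, the errors, past targets and past forecasts.

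Define the excess mean squared forecast error and the target rate by
$$\mathcal E(\hat y)=\frac1T\sum_{t=1}^T\mathbb E(\hat y_{t+1}-\bar y_{t+1})^2,\qquad \mathfrak r=\frac KT+\frac1\lambda+\frac{K(p+q)}{T\lambda}.$$

**Theorem 3.** Consider the processes satisfying Assumptions 1–3.

(a) With $\diamond=\vee$, we have $\mathcal E(\hat y)\le\Lambda\,\mathfrak r$.

(b) With $\diamond=\Gamma$, we have $\mathcal E(\hat y)\le\Lambda\{\mathfrak r+\lambda^{-1}\sqrt{Kpq/T}\}$.

(c) If $\mu\ge2$, every forecast has $\mathcal E\ge c\min(1,\mathfrak r)$ for some such process. This remains true if the forecast may use all of $X_1,\dots,X_T$ at every date.

**Remark 1.** For bounded $\mu\ge2$, parts (a) and (c) determine the minimax rate up to a power of $\log N$, with no relation imposed between $p$, $q$ and $T$. The extra term in (b) is $O(\mathfrak r)$ if $\lambda\asymp pq$, if $\min(p,q)$ is bounded, or if $T\ge Kpq$. In these cases the polynomial-time forecast is also near-minimax.

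The breaks need not be common to the series.

**Corollary 1.** Let $X_t=R_tF_tC_t'+E_t$ and $\bar y_{t+1}=\alpha'F_t\beta$, with nonrandom $R_t,C_t,\alpha,\beta$. Suppose that at every date the coherence is at most $\mu$ and the strength is at least $\lambda\in(0,pq]$. Suppose that the rows of $R_t$ change at most $b$ times on average, and likewise those of $C_t$. The dates and sizes of the changes are otherwise arbitrary. Under Assumptions 1 and 3 and the size condition in Assumption 2, parts (a) and (b) of Theorem 3 hold with $K$ replaced by $1+b$.

**Remark 2.** Take strong factors and bounded $b$ and $\mu$. Every series may break, and some series may break at every date. The polynomial-time forecast still has excess error $1/T+1/(pq)$ up to logarithmic factors. This is the rate for a stable model with known loadings.

## 4 A Supervised Refinement

The filter does not use the target. For $p\asymp q$ and $K=1$, the bound in Theorem 3(b) is small only if $\lambda\gg p/\sqrt T$, whereas part (a) needs $\lambda\gg1+p/T$. Supervision removes this difference in polynomial time.

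A *refined expert* has two more parameters, $\sigma$ and $\zeta$. Both are powers of two in $[N^{-c_1},N^{c_1}]$, for a large absolute constant $c_1$. Using $\diamond=\Gamma$, it forms $\tilde X=QX$, solves (3) with
$$\psi_t(P)=\sigma^{-2}\sum_{s\le t}\|P\circ\tilde X_s\|^2,$$
and sets $H_t=P_t\circ\tilde X_t$. It predicts $0$ once $\omega_t>4\mu$.

Because the weights drift, the regression on $H_t$ needs drifting coefficients. We describe them through groups of dates. Suppose $\omega_t$ ranges in an interval of length $\epsilon$, and let $j^*=\lceil\log_2T\rceil+1$.

- For $0\le j<j^*$, cut the interval into $2^j$ equal parts. A *group of level $j$* consists of the dates whose $\omega_t$ falls in one part.
- The groups of level $j^*$ are the single dates.

These partitions are nested, and the groups containing $t$ are known at date $t$.

The refined expert uses the groups of $[0,4\mu]$ and predicts the clipped value of
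$$\tilde y_{t+1}+\sum_{g\ni t}\langle U_g,H_t\rangle.\tag{6}$$
The matrices $U_g$ are updated by follow-the-regularized-leader on linearized losses, with regularizer $\zeta^{-1}\sum_g\|U_g\|_\varrho^2$. The loss is $(y_{t+1}-x)^2$ for $|x|\le1$, continued along its tangents outside that interval. We add the refined experts to the pool of Section 2.3.

**Theorem 4.** Under Assumptions 1–3, the resulting polynomial-time forecast satisfies
$$\mathcal E(\hat y)\le\Lambda\left[\mathfrak r+\min\left\{\frac1\lambda\sqrt{\frac{Kpq}{T}},\ \sqrt{\frac{K(p+q)}{T\lambda}}\right\}\right].$$
In particular, $\mathcal E(\hat y)\le\Lambda\sqrt{\mathfrak r}$.

By Theorem 3(c), uniform consistency requires $\mathfrak r\to0$. Up to the factor $\Lambda$, that condition is therefore sufficient in polynomial time.

## 5 Conclusion and Discussion

If an incoherent factor model holds on a fixed fraction of the rows and columns, nothing needs to be assumed about the remaining series. Forecasting in real time then costs at most polylogarithmic factors in minimax risk.

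The results have four limitations.

- The exponent in $\Lambda$ is large. The theorems identify rates, and we make no claim about performance in samples of ordinary size.
- The dependence on $\mu$ is polynomial, so the bounds are uninformative for very small blocks. Hou, Gao and Tsay (2026) cover such blocks under their stronger model.
- We give no limit distributions.
- We do not know whether the gap between Theorems 3(a) and 4 can be closed in polynomial time.

## Appendix: Proofs

For a representation with coherence at most $\mu$, let $\mathcal L=\{R\Theta C':\Theta\in\mathbb R^{k\times r}\}$. Its dimension is $kr\le\mu$, and its elements vanish outside the block. Writing them in orthonormal bases of the two loading spaces gives
$$\gamma_2(A)\le\sqrt{\mu/(pq)}\,\|A\|_F\qquad(A\in\mathcal L).\tag{7}$$
By (1), every $W\in\mathcal W$ satisfies $\|W\|_*\le1$ and $\|W\circ\Delta\|_*\le|\Delta|$ for all $\Delta$.

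### A.1 The Weights

**Lemma 1.** Suppose $\psi_t(B)\le1$ for all $t$ in the window. Then:

(a) $0\le\omega_t\le4\mu$.

(b) For $s\le t$, $\ \omega_t-\omega_s\ge|P_t-P_s|^2/(8\ell)+\psi_t(P_t)-\psi_s(P_t)$.

(c) For $A\in\mathcal L$ with $\|A\|_F=1$, $\ \langle A,P_t\circ A\rangle\ge\kappa$ and $\langle A,P_t^{\circ2}\circ A\rangle\ge\kappa^2$.

*Proof.* (a) The objective is nonnegative. At $B$ it is at most $2+\log(1+6\mu)\le4\mu$.

(b) Ball, Carlen and Lieb (1994) show that, for $1<\varrho\le2$, the function $\frac12\|\cdot\|_\varrho^2$ is $(\varrho-1)$-strongly convex with respect to $\|\cdot\|_\varrho$. Also $\|\cdot\|_*\le e\|\cdot\|_\varrho$ by our choice of $\varrho$. Since $P_s$ is a minimizer,
$$\phi(P_t)+\psi_s(P_t)\ge\omega_s+|P_t-P_s|^2/(8\ell).$$
Add $\psi_t(P_t)-\psi_s(P_t)$ to both sides.

(c) The derivative of the objective at $P_t$ in the direction $B-P_t$ is nonnegative. The convex function $\|P\|_\varrho^2/(pq)+\psi_t(P)$ is nonnegative and is at most $2$ at $B$, so it contributes at most $2$ to this derivative. Hence
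$$\sum_{ij}\frac{B_{ij}-P_{t,ij}}{P_{t,ij}+\kappa}\le2pq,\qquad\text{and so}\qquad\sum_{ij}\frac{B_{ij}}{P_{t,ij}+\kappa}\le3pq.$$
By (7), $A_{ij}^2\le\mu B_{ij}/(pq)$. The Cauchy–Schwarz inequality gives
$$1\le\sum A_{ij}^2(P_{t,ij}+\kappa)\sum\frac{A_{ij}^2}{P_{t,ij}+\kappa}\le3\mu\{\langle A,P_t\circ A\rangle+\kappa\}.$$
This proves the first claim. The second follows from Jensen's inequality. ∎

The next lemma is the Rademacher–Menshov decomposition, for the groups of Section 4. Let $g^+$ denote the parent of a group $g$, and note that $j^*\le3\ell$.

**Lemma 2.** Let $\omega_t$ be nondecreasing and range in an interval of length $\epsilon$, over dates ending at $u$. Let $(V_t)$ be a path in a normed space with $\|V_t-V_s\|^2\le a(\omega_t-\omega_s)$ for $s\le t$. For groups of level $j\ge1$, put $V_g=V_{\max g}-V_{\max g^+}$. Then
$$V_t=V_u+\sum_{g\ni t,\ \text{level}\ge1}V_g,\qquad \sum_{g\text{ of level }j}\|V_g\|^2\le2a\epsilon.$$

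*Proof.* The sum telescopes. Level $j$ has at most $2^j$ groups, and $\omega$ varies by at most $2^{1-j}\epsilon$ on each parent. ∎

### A.2 Proof of Theorem 1

**Lemma 3.** Suppose that $S_t\in\mathcal L$ for all $t$, that $\|B\circ X-S\|_\diamond\le\tau$, and that $\sigma\ge\max(\|S\|_*,m^4\tau)$. Then the output of Algorithm 1 satisfies $\|QS\|_*\le\sigma/2$ and $\mathrm{tr}(I-Q)\le m^8$.

*Proof.* The penalties in Step 1 are convex and nondecreasing in $t$. Taking $L=S_{1:t}$ shows that $\psi_t(B)\le1$, so Lemma 1 applies. In particular, there are at most $5\mu m^4$ epochs. Note also that $\tau\le\bar\sigma m^{-2}$.

**(i) The signal within an epoch.** If $L$ stacks $L_1$ above $L_2$, then $\|L\|_*^2\ge\|L_1\|_*^2+\|L_2\|_*^2$. To see this, stack the two dual contractions with weights whose squares sum to one; the result is again a contraction.

Let $v$ be a date of the epoch opened at $t_0$. The first $t_0$ rows of $L^{(v)}$ are feasible for $\psi_{t_0}(P_v)$. Lemma 1(b) therefore gives
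$$\|L^{(v)}_{(t_0,v]}\|_*^2\le\sigma^2\{\psi_v(P_v)-\psi_{t_0}(P_v)\}\le\sigma^2m^{-4}=\bar\sigma^2.$$
Consequently, at each such date,
$$\|\bar L\|_*\le\bar\sigma,\qquad\|(P_v\circ X)_{(t_0,v]}\|_\vee\le\bar\sigma+\tau\le2\bar\sigma.\tag{8}$$

**(ii) Comparison with hindsight.** Fix a date $u$ of the epoch, and work on $(t_0,u]$. Apply Lemma 2 to $(P_t)$ with the norm $|\cdot|$, $a=8\ell$ and $\epsilon=m^{-4}$. Call the increments $\Delta_g$. Then
$$P_t^{\circ2}-P_u^{\circ2}=\sum_{g\ni t,\ \text{level}\ge1}\Delta_g\circ(P_{\max g}+P_{\max g^+}).$$

Both $\max g$ and $\max g^+$ are at least as late as every date in $g$. So (8) controls the weighted data on $g$, including the entries outside the block. For $W\in\mathcal W$,
$$\big\|\{(P_{\max g}+P_{\max g^+})\circ X\}_g[W\circ\Delta_g]\big\|\le4\bar\sigma|\Delta_g|.$$
Groups of one level are disjoint, and on each level $\sum_g|\Delta_g|^2\le16\ell m^{-4}$. Summing over levels gives
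$$\|(Y-P_u^{\circ2}\circ X)[W]\|\le48\ell^{3/2}m^{-2}\bar\sigma.$$

Put $\eta=49\ell^{3/2}m^{-2}\bar\sigma$, so that $\eta\le\theta/48$ when $c_0$ is large. By (1), both $P_u\circ W$ and $P_u^{\circ2}\circ W$ have nuclear norm at most one. Also, $P_u\circ X-L^{(u)}$ and $B\circ X-S$ have injective norm at most $\tau$. Hence
$$\|(Y-\bar L)[W]\|\le\eta\qquad(W\in\mathcal W),\tag{9}$$
$$\|(Y-P_u^{\circ2}\circ S)[W]\|\le\eta\qquad(W\in\mathcal W\cap\mathcal L).\tag{10}$$
In particular, $\|Y[W]\|\le2\bar\sigma$ for $W\in\mathcal W$.

**(iii) The list is short.** At date $u$, write $\Phi=\bar L\mathbf W+\mathbf N$, where $\mathbf W$ has columns $\mathrm{vec}(W_1),\dots,\mathrm{vec}(W_M)$. By (8) and (9), the singular values satisfy
$$s_i(\bar L)\le\bar\sigma/i,\qquad s_i(\mathbf W)\le\sqrt{M/i},\qquad s_i(\mathbf N)\le\eta\sqrt{M/i}.$$
For $j\le M$, take $i=\lceil j/3\rceil$. Weyl's inequalities give
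$$s_j(\Phi)\le s_i(\bar L)s_i(\mathbf W)+s_i(\mathbf N)\le(3M/j)^{3/2}(\bar\sigma/M+\eta).$$
Take the geometric mean over $j$, and use (4) and $M!\ge(M/e)^M$. This yields $\theta\le24(\bar\sigma/M+\eta)$, so $M\le48m^{3/2}$. The stage therefore has at most $c\mu m^{11/2}$ segments in all.

**(iv) The list approximates every index.** When Step 3 stops at date $u$, let $\Xi$ be the projection onto the $\xi_j$. Its range is orthogonal to that of $\Pi$. For $W\in\mathcal W$, the stopping rule and the symmetry of $\mathcal W$ give $\|\Xi Y[W]\|\le\sqrt m\,\theta=\bar\sigma/m$. Moreover, $\|(I-\Pi-\Xi)\bar L\|\le\|\bar L\|_*/m$. With (8) and (9), we obtain
$$\|(I-\Pi)Y[W]\|\le3\bar\sigma/m.$$

Now let $u$ be the last date of a segment $\mathcal S$. For every vector $v$,
$$\|Q_{\mathcal S}v_{\mathcal S}\|^2=\min_b\{\|v_{\mathcal S}-\Phi_{\mathcal S}b\|^2+m^{-2}\|\Phi_0b\|^2\}.$$
Take $v=Y[W]$, and let $b$ be its least squares coefficient on $\Phi$ over $(t_0,u]$. Since $\|\Phi_0b\|\le\|\Phi b\|\le2\bar\sigma$,
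$$\|Q_{\mathcal S}Y_{\mathcal S}[W]\|\le4\bar\sigma/m.\tag{11}$$

**(v) The signal is halved.** Let $A_1,\dots,A_{kr}$ be an orthonormal basis of $\mathcal L$. By (7), each $A_a/\sqrt\mu$ lies in $\mathcal W$. Equations (10) and (11) give
$$\|Q_{\mathcal S}S_{\mathcal S}[P_u^{\circ2}\circ A_a]\|\le5\sqrt\mu\,\bar\sigma/m.$$
These vectors are the columns of $Q_{\mathcal S}\mathbf sG$, where $\mathbf s$ holds the coordinates of $S_{\mathcal S}$ and $G_{ab}=\langle A_a,P_u^{\circ2}\circ A_b\rangle$. Lemma 1(c) gives $G\succeq\kappa^2I$. Hence
$$\|Q_{\mathcal S}S_{\mathcal S}\|_F^2\le c\mu^6\bar\sigma^2m^{-2}=c\mu^6\sigma^2m^{-6}.$$
Sum over segments and use $\mathrm{rank}(QS)\le\mu$. This gives $\|QS\|_*^2\le c\mu^8m^{-1/2}\sigma^2\le\sigma^2/4$ for large $c_0$.

**(vi) The trace.** On a segment, $1-x\le-\log x$ gives $\mathrm{tr}(I-Q_{\mathcal S})\le\frac12\log\det V$. By (4) and Hadamard's inequality,
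$$\det V=\frac{\det(\Phi_0'\Phi_0+m^2\Phi_{\mathcal S}'\Phi_{\mathcal S})}{\det(\Phi_0'\Phi_0)}\le\Big(\frac{8m^2\bar\sigma^2}{\theta^2}\Big)^M=(8m^5)^M.$$
Each opening date contributes one. The total is at most $c\mu m^7\log(8m^5)\le m^8$. ∎

We now apply Lemma 3 stage by stage. Filtering keeps the rows of $S$ in $\mathcal L$ and does not increase the noise norm. Initially $\|S\|_*\le N^2=\sigma_0$. By induction, the signal entering stage $j$ has nuclear norm at most $\sigma_j$, and the final signal has nuclear norm at most $m^4\tau$.

There are at most $4\ell$ stages. Diagonals of triangular matrices multiply, and $1-ab\le(1-a)+(1-b)$ on $[0,1]^2$. The trace bounds therefore add, which proves Theorem 1. ∎

### A.3 Proof of Theorem 2

We may assume $\mu\le pq$. Round $\mu$ and $\tau$ up to powers of two. The corresponding filter, started at the first date of the window, belongs to an expert. Put $D=\mathrm{tr}(I-Q)\le\Lambda$, and index vectors by the forecast origin. Let
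$$W^*=R(R'R)^{-1}\alpha\beta'(C'C)^{-1}C'.$$
Then $S[W^*]=(\alpha'F_t\beta)_t$ and $\|W^*\|_F=\lambda^{-1/2}$. By Theorem 1, every vector $v$ satisfies
$$\|Qv\|\le\|v-S[W^*]\|+\Lambda\tau/\sqrt\lambda.\tag{12}$$

**Aggregation.** There are $n_e\le N^c$ experts. For $|y|\le1$, the map $x\mapsto e^{-(y-x)^2/8}$ is concave on $[-1,1]$. So at each date the weight of an expert $f$ is multiplied by at least
$$(1-1/T)\exp[\{(y-\hat y)^2-(y-f)^2\}/8].$$
All weights lie in $[1/(Tn_e),1]$. Hence, on every window,
$$\|y-\hat y\|^2\le\|y-f\|^2+8\log(4Tn_e).\tag{13}$$

**Part (a).** By (5), $y-\tilde y=Qy+\mathrm{diag}(1-Q_{tt})y$. The last term has norm at most $\sqrt D$, and clipping only reduces the error. Now use (12) and (13).

**Part (b).** Let $e=y-\bar y$, and let $(z_t)$ be adapted. Hoeffding's lemma and Ville's inequality show that, with probability at least $1-e^{-x}$,
$$e'z\le\|z\|^2/8+4x\tag{14}$$
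on all windows with a given first date.

First take $z_t=-\sum_{s<t}Q_{ts}e_{s+1}$. Because $Q$ is a contraction and $|e_t|\le2$,
$$\|(I-Q)e\|^2\le2e'(I-Q)e\le8D+2e'z.$$
Also $z=(I-Q)e-\mathrm{diag}(1-Q_{tt})e$, so $\|z\|^2\le24D+4e'z$. With (14), this gives $\|z\|^2\le48D+32x$. Since $\tilde y-\bar y+Q\bar y=z-\mathrm{diag}(1-Q_{tt})\bar y$, we get
$$\|\tilde y-\bar y+Q\bar y\|^2\le c(D+x).\tag{15}$$

Next let $f$ be any adapted forecast, and take $z=\hat y-f$ in (14). Expanding the squares shows that
$$\|y-\hat y\|^2\le\|y-f\|^2+\mathcal R\quad\Longrightarrow\quad\|\hat y-\bar y\|^2\le3\|f-\bar y\|^2+2\mathcal R+16x.\tag{16}$$

We have used (14) twice per expert, and these events do not depend on the representation. Set $x=\log(2n_e/\delta)$. Equations (12) and (15) bound the error of the chosen expert. Equations (13) and (16) transfer that bound to $\hat y$. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

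**Lemma 4.** Under Assumption 3, with probability at least $1-1/T$, every window of length $n$ satisfies
$$\|E\|_\vee^2\le c(p+q+n+\ell),\qquad\|E\|_\Gamma^2\le c\ell^2(p+q+n+\sqrt{pqn}).$$

*Proof.* Let $G$ be a standard Gaussian array. We use Talagrand's comparison theorem (Vershynin, 2018, Section 8.6). For any norm dominated by $\|\cdot\|_F$, it gives $\|E\|\le c(\mathbb E\|G\|+x)$ with probability at least $1-2e^{-x^2}$. After a union bound over windows, it remains to bound the Gaussian expectations.

Nets of the three unit spheres give $\mathbb E\|G\|_\vee\le c\sqrt{p+q+n}$.

For the second norm, let $\Upsilon_t=(\mathrm{vec}\,G_t\,\mathrm{vec}(G_t)')^\Gamma$, which is the operator $A\mapsto G_tA'G_t$. Then $\|G\|_\Gamma^2\le\|\sum_t\Upsilon_t\|$, $\mathbb E\Upsilon_t=I$ and $\|\Upsilon_t\|\le\|G_t\|^2$. By sign and permutation symmetry, $\mathbb E\Upsilon_t^2$ is a multiple of $I$. Its trace is $\mathbb E\|G_t\|_F^4$, so it equals $(pq+2)I$.

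For independent centered symmetric $d\times d$ matrices $Z_t$, Tropp (2016, Theorem I) gives
$$\mathbb E\Big\|\sum Z_t\Big\|\le c\Big(\log(2d)\Big\|\sum\mathbb EZ_t^2\Big\|\Big)^{1/2}+c\log(2d)\big(\mathbb E\max_t\|Z_t\|^2\big)^{1/2}.$$
With $Z_t=\Upsilon_t-I$, this yields $\mathbb E\|G\|_\Gamma^2\le n+c\sqrt{\ell pqn}+c\ell(p+q+\ell)$. ∎

**Parts (a) and (b).** Apply Theorem 2(b) to each regime, with $\delta=1/T$ and $\tau$ from Lemma 4. The regime lengths $n_i$ satisfy $\sum n_i=T$ and $\sum\sqrt{n_i}\le\sqrt{KT}$. Summing gives the stated bounds outside an event of probability $3/T$. That event contributes at most $12/T$ to $\mathcal E$.

**Part (c).** By symmetry, assume $p\ge q$. Use $K$ regimes, each of length at most $2T/K$, and take $k=r=\beta=1$. Put
$$X_t^0=\sqrt{2\lambda/(pq)}\,F_t\mathbf 1\mathbf 1'+E_t,\qquad F_t=\tfrac12+a\varsigma_t.$$
Here $E$ is standard Gaussian, the $\varsigma_t$ are independent uniform signs, and $0\le a\le1/4$. The targets are conditionally independent signs with means $\alpha F_t$. Let $\mathcal F_0$ contain everything except the randomization of the targets. We give one construction for each term of $\mathfrak r$.

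*First term.* Take $X=X^0$ and $a=0$, and draw a fresh uniform sign $\alpha$ in each regime. The first forecast of each regime has mean squared error at least $1/4$. So $\mathcal E\ge K/(4T)$.

*Second term.* Take $X=X^0$, $\alpha=1$ and $a=\min\{1/4,1/(8\sqrt\lambda)\}$. Given $\varsigma_t=\pm1$, the two laws of the available data are within total variation $1/4$. The error at date $t$ is therefore at least $a$ with probability at least $3/8$. So $\mathcal E\ge c\min(1,1/\lambda)$.

*Third term.* Take $\alpha=1$ and $a^2=\min\{1/16,Kp/(64T\lambda)\}$. Given the signs, one row of $X^0$ over one regime is a Gaussian vector with identity covariance. Its mean is within distance $1/4$ of the mean for $a=0$.

We can therefore couple it with a row $X^1_i$ having the law for $a=0$, so that the two differ with probability at most $1/8$. Do this independently over rows and regimes. Then $X^1$ is independent of the signs.

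If at least half of the rows agree in a regime, reveal $X=X^1$ there and let $\mathcal I$ be the set of agreeing rows. Otherwise reveal $X=X^0$ and let $\mathcal I$ contain all rows. In both cases $\mathcal J$ contains all columns, and Assumptions 1–3 hold with coherence at most $2$ and strength at least $\lambda$. By Markov's inequality, the second case has probability at most $1/4$.

A forecast that receives $X^1$ in the current regime is independent of $\varsigma_t$, so it errs by at least $a$ with probability at least $1/2$. The actual forecast thus errs by at least $a$ with probability at least $1/4$. So $\mathcal E\ge a^2/4$.

The largest of the three bounds is at least $c\min(1,\mathfrak r)$. ∎

**Proof of Corollary 1.** Extend each window for as long as at most $p/(2\mu)$ rows and at most $q/(2\mu)$ columns have changed their loadings since its first date. This produces at most $1+4b\mu$ windows. In each, take the unchanged rows and columns as the block.

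Every row has leverage at most $\mu/p$, so the removed rows have total leverage at most $1/2$. The remaining Gram matrix is therefore at least half the original one in the positive semidefinite order. The same holds for columns. Each block thus has coherence at most $4\mu$ and strength at least $\lambda/4$, and Theorem 3 applies. ∎

### A.5 Proof of Theorem 4

The enlarged pool still has at most $N^c$ experts, so Theorem 3(b) remains valid. It suffices to prove the bound with the second term of the minimum. We may assume $\mu\le pq$. We may also assume $\lambda\ge1$, since $\mathcal E\le4$.

Fix a regime of length $n$, and work on the events of Lemma 4 and of the size condition. Lemma 4, applied to single dates, gives a power of two $\nu$ with
$$\sum_t\|E_t\|^2\le\nu^2\le cn(p+q+\ell).$$
As in the proof of that lemma, $\|E\|_\Gamma^2\le\sum_t\|E_t\|^2$. So Theorem 1 applies with $\tau=\nu$.

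Put $\tilde S=QS$ and $\tilde E=Q(B\circ E)$. Since $\|I-Q\|_F^2\le2\,\mathrm{tr}(I-Q)\le\Lambda$,
$$\Big(\sum_t\|B\circ\tilde X_t\|^2\Big)^{1/2}\le\|\tilde S\|_F+\nu+\|I-Q\|_F\|E\|_\vee\le\Lambda\nu.$$
Choose $\sigma$ as the smallest power of two above this bound. Then Lemma 1 applies, and parts (a) and (b) give
$$\sum_t\|H_t\|^2\le4\mu\sigma^2\le\Lambda\nu^2.$$

**A comparison forecast.** Let $G_t$ be the compression of $A\mapsto P_t\circ A$ to $\mathcal L$. Lemma 1(c) gives $G_t\succeq\kappa I$, and (7) gives $\|G_t-G_s\|\le\sqrt\mu\,|P_t-P_s|$. Put $W_t=G_t^{-1}W^*$, using the pseudoinverse outside the good event. The forecast $f_t=\tilde y_{t+1}+\langle W_t,H_t\rangle$ is adapted, and
$$f_t=\tilde y_{t+1}+(Q\bar y)_t+\langle W_t\circ P_t,\tilde E_t\rangle.\tag{17}$$

By (1), (7) and Lemma 1(b), both paths $V_t=W_t$ and $V_t=W_t\circ P_t$ satisfy
$$\|V_t\|_*^2\le\Lambda/\lambda,\qquad\|V_t-V_s\|_*^2\le(\Lambda/\lambda)(\omega_t-\omega_s).$$
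Apply Lemma 2, assigning the final value to the group of level $0$. Each path then takes the form $V_t=\sum_{g\ni t}V_g$, with $\sum_g\|V_g\|_*^2\le\Lambda/\lambda$.

For the second path, summing over the disjoint groups of each level gives
$$\sum_t\langle W_t\circ P_t,\tilde E_t\rangle^2\le\Lambda\|E\|_\vee^2/\lambda.$$
Take $x=c\ell$ in (15). Together with (17) and Lemma 4, this yields
$$\|f-\bar y\|^2\le\Lambda\{1+(p+q+n)/\lambda\}.\tag{18}$$

**Regret against it.** The decomposition of the first path shows that $f$ has the form (6), with fixed coefficients satisfying $\sum_g\|U_g\|_\varrho^2\le\Lambda/\lambda$.

The extended loss is convex and $4$-Lipschitz. It is at least the squared error of the clipped prediction, and at most the squared error of the unclipped one.

With a nonnegative $\vartheta$-strongly convex regularizer, follow-the-regularized-leader has regret at most the regularizer at the comparator plus $\vartheta^{-1}$ times the sum of the squared dual norms of the gradients (Shalev-Shwartz, 2012, Theorem 2.11). Here $\vartheta=2/(\zeta\ell)$ for the norm $(\sum_g\|U_g\|_\varrho^2)^{1/2}$. Each gradient has at most $3\ell+1$ nonzero blocks, each of dual norm at most $4e\|H_t\|$. The regret against $f$ is therefore at most
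$$\frac{\Lambda}{\zeta\lambda}+c\zeta\ell^2\sum_t\|H_t\|^2.$$
For a grid value $\zeta\asymp1/(\nu\sqrt\lambda)$, this is at most $\Lambda\nu/\sqrt\lambda$.

Combining this with (13), (16) and (18), we obtain on the regime
$$\|\hat y-\bar y\|^2\le\Lambda\Big\{1+\frac{p+q+n}{\lambda}+\sqrt{\frac{n(p+q)}{\lambda}}\Big\}.$$
Over all regimes, the exceptional events have total probability at most $c/T$. Summing over regimes, with $\sum\sqrt{n_i}\le\sqrt{KT}$, proves the displayed bound of the theorem. Its last claim follows from $\mathcal E\le4$. ∎
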